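# Dimension-Free Composite Sampling by Deconvolving the Smooth Term

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shen, Tian and Lee sample from $\pi\propto e^{-f-g}$ on $\mathbb R^d$ by alternating between a smooth step for $f$ and a restricted Gaussian oracle for $g$. Their joint density blurs $e^{-f}$ by a Gaussian, so the step size must shrink polynomially with $d$. We ask whether the blur can be undone in advance. It can, at a nearly dimension-free scale, whenever $f$ remains $L$-smooth on a complex tube that holds Gaussian vectors of standard deviation $\rho$. For $\mu$-strongly convex $f$ and every convex $g$, the alternating sampler then reaches total variation error $\epsilon$ in $\tilde O((L+\rho^{-2})/\mu)$ oracle calls, with only logarithmic factors in $d$ and $1/\epsilon$. The best previous bound for general $g$ was $\tilde O(\sqrt d\,L/\mu)$. We show that the term $\rho^{-2}/\mu$ is necessary. For logistic regression and similar models the algorithm is explicit, and its cost matches the proximal gradient method up to logarithms.

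## 1 Introduction

This paper concerns densities on $\mathbb R^d$ of the form
$$\pi(x)\propto \exp(-f(x)-g(x)),\tag{1}$$
where $f$ is $L$-smooth and $\mu$-strongly convex, with condition number $\kappa=L/\mu$. The function $g$ is closed and convex, and may be infinite outside a set with nonempty interior. It is accessed through the sampling counterpart of a proximal map.

**Definition 1** (Restricted Gaussian oracle [STL20]). The call $\mathcal O(\lambda,v)$ returns a sample with density proportional to $\exp(-g(x)-|x-v|^2/2\lambda)$.

Shen, Tian and Lee [STL20] base their algorithm on the joint density
$$\exp\Big(-f(y)-g(x)-\frac1{2\eta}|x-y|^2\Big).\tag{2}$$
They resample $y$ and $x$ in turn, which takes about $1/(\mu\eta)$ rounds to mix. However, the $x$-marginal of (2) contains the convolution $e^{-f}*\mathcal N(0,\eta I)$ in place of $e^{-f}$. To correct this bias by rejection, they take $\eta\approx1/(L\kappa d)$. Later methods have raised the step size to about $1/(L\sqrt d)$ [LST21, LC26]. The proximal gradient method for minimizing $f+g$ uses $\eta=1/L$.

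Nothing forces the potential on $y$ in (2) to be $f$. This suggests our question.

> Can the bias of (2) be removed by changing the potential on $y$? If so, how large can $\eta$ be?

We need a real function $\tilde f$ with $e^{-\tilde f}*\mathcal N(0,\eta I)\approx e^{-f}$ in *relative* error. That is, we must run the heat equation backwards on $\mathbb R^d$, keeping the solution positive, for a time that barely depends on $d$.

### 1.1 Our contribution

Gaussian convolutions are analytic, so it is natural to measure how far $f$ extends into $\mathbb C^d$. Below, $\xi\sim\mathcal N(0,I)$.

**Definition 2.** A function $f:\mathbb R^d\to\mathbb R$ is *$(L,\rho)$-analytic* if there is a seminorm $\|\cdot\|_*$ with $\mathbb E\|\xi\|_*\le1/\rho$ such that $f$ extends holomorphically to the tube $\{z\in\mathbb C^d:\|\operatorname{Im}z\|_*<1\}$, with $\|\nabla^2f\|_{\rm op}\le L$ there.

Let $A$ have rows $a_1,\dots,a_n$, and let $a=\max_i|a_i|$.

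- Quadratics have $\rho=\infty$.
- Suppose each $\phi_i$ is holomorphic with $|\phi_i''|\le1$ on $|\operatorname{Im}z|<1$, as the logistic loss is. Taking $\|y\|_*=\|Ay\|_\infty$ shows that $\sum_i\phi_i(a_i^\top x)$ has $L=\|A\|_{\rm op}^2$ and $\rho^{-2}=2a^2\log 2n$.
- The function $\log\sum_ie^{a_i^\top x}$ has the same $\rho$, and $L=6a^2$, since its softmax weights have $\ell_1$ norm below 2 on that tube.
- Under sums of functions, the parameters $L$ add, and so do the parameters $1/\rho$.

In the first three examples $\rho^{-2}=\tilde O(L)$.

**Theorem 1.** Let $f$ be a known $\mu$-strongly convex, $(L,\rho)$-analytic function. Let $g$ be convex, and let the minimizer $x^*$ of $f+g$ be given. For $\epsilon\in(0,\frac12)$, put $\ell=\log\frac{(L+\rho^{-2})d}{\mu\epsilon}$. Algorithm 1 samples within total variation $\epsilon$ of $\pi$ using
$$O\Big(\kappa\ell+\frac{\ell^2}{\mu\rho^2}\Big)$$
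calls to $\mathcal O$.

The second term cannot be avoided, even by algorithms that vary the oracle's variance.

**Theorem 2.** There are universal constants $c,C>0$ with the following property. Suppose $\kappa\ge4$, $L\rho^2\log2d\le\frac1{100}$ and $d\ge C\kappa(L\rho^2)^{-4}$. In the setting of Theorem 1, every algorithm that accesses $g$ only through $\mathcal O$ and has total variation error at most $c$ makes at least $c/(\mu\rho^2\log^2d)$ calls in the worst case.

Theorem 1 counts oracle calls. It does not bound the work needed to evaluate $\tilde f$. For generalized linear models we bound the entire cost.

**Theorem 3.** Let $f(x)=\frac12x^\top Qx+\sum_{i=1}^n\phi_i(a_i^\top x)$ with $Q\succeq\mu I$. Suppose each $\phi_i$ is convex on $\mathbb R$ and extends holomorphically to $|\operatorname{Im}z|<1$ with $|\phi_i'|\le1$. Put $L=\|Q\|_{\rm op}+\|A\|_{\rm op}^2$ and $\ell=\log\frac{\kappa(n+d)}\epsilon$. For every convex $g$, given $x^*$, Algorithm 2 samples within total variation $\epsilon\in(0,\frac12)$ of $\pi$ in $O(\kappa\ell^2)$ iterations. Each iteration uses one call to $\mathcal O$, $O(\ell)$ products with $Q$, $A$ and $A^\top$, and an expected $O(1)$ complex evaluations of each $\phi_i$.

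This covers Bayesian logistic regression with any convex penalty or constraint that admits the oracle. Finite smoothness also helps. For losses with bounded second and $k$-th derivatives, $\tilde O(\kappa n^{1/k})$ oracle calls suffice (Corollary 1). We do not improve the known bounds for general $f$ with only two derivatives.

### 1.2 Technical overview

**One dimension.** Imaginary noise undoes real noise. If $p$ is holomorphic and $\xi,\xi'$ are independent, the mean value property formally gives $\mathbb E\,p(x+\sqrt\eta\,\xi+i\sqrt\eta\,\xi')=p(x)$. This suggests
$$e^{-\tilde f(y)}=\mathbb E\,e^{-f(y+i\sqrt\eta\,\xi')}.\tag{3}$$
For a scalar loss, the integrand has positive real part once $\xi'$ is truncated. Applying this to each loss leads to Theorem 3.

**The sign problem.** In $d$ dimensions the phase in (3) can fluctuate by $\eta L\sqrt d$. The expectation can then be exponentially smaller than the integrand. Positivity is unclear, and the truncation error may exceed the answer.

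**Complex characteristics.** We work with the logarithm, which should solve
$$\partial_sU=-\tfrac12\Delta U+\tfrac12|\nabla U|^2,\qquad U_0=f.\tag{4}$$
The gradient of a solution is an average of $\nabla f$ over trajectories driven by imaginary noise, with no oscillating weight. We extend $\nabla f$ beyond the tube as a Lipschitz map, giving up holomorphy there. From a real starting point, the imaginary part of a trajectory is an *odd* Lipschitz function of the noise. It therefore stays in the tube with overwhelming probability, and (4) holds up to a tiny residual. The forward heat flow is stable, so the residual causes only a tiny relative error.

**Mixing without joint logconcavity.** The function $\tilde f$ need not be convex. Our mixing bound uses only the log-Sobolev inequality for $\pi$ and strong logconcavity of $y$ given $x$.

### 1.3 Related work

Mou et al. [MFWB22] gave a composite sampler for Lipschitz $g$ that also needs the oracle's normalizing constants. For arbitrary convex $g$, the number of calls has fallen from $\tilde O(\kappa^2d)$ [STL20] to $\tilde O(\kappa d)$ [LST21] and then to $\tilde O(\kappa\sqrt d)$ [LC26]. These three results need no analyticity.

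When the whole potential is smooth, $\tilde O(\kappa d^{1/5})$ gradients suffice at high accuracy [CCLZ26]. Bounds with arbitrarily small powers of $d$ and $1/\epsilon$ are also known [OAI26, GYH+26]. For smooth generalized linear models with incoherent designs, [LSV18] obtained polylogarithmic Wasserstein guarantees. None of these allows a general $g$. For separable $g$, coordinate Gibbs sampling mixes in $\tilde O(\kappa d)$ coordinate updates [ALZ24]. In that case Theorem 3 saves sequential rounds but need not save arithmetic.

The density (2) also underlies split Gibbs sampling [VDC19, VPD22]. For *quadratic* $f$, its bias can be removed by adjusting a covariance [MCBP18, WWD26], and Section 4 uses this device. The probit augmentation of [AC93], analyzed in [AZ25], is another exact deconvolution. We know of no earlier deconvolution theorem for a general class of potentials at a nearly dimension-free scale.

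Formula (3) is classical; see [Ste89] for a statistical use. Our trajectories draw on stochastic characteristics for the Burgers equation [CI08] and on the complex Langevin method [Par83]. The mixing proof is a two-scale entropy argument in the style of [OR07], and gives a rate like that of the proximal sampler [CCSW22].

### 1.4 Roadmap

Section 3 states the algorithm and derives Theorem 1 from three ingredients, which are proved in Appendices A and B. Section 4 proves Theorem 3. Appendix C proves Theorem 2, and Appendix D treats finite smoothness.

## 2 Preliminaries

**Notation.** We write $|\cdot|$ for the Euclidean norm, and $a\cdot b=\sum_ka_kb_k$ for the bilinear product on $\mathbb C^d$. The constants $c,C>0$, and those in $O(\cdot)$, are universal unless indicated.

**Distributions.** We use the following standard facts.

**Fact 1** (see [BGL14, DM19]). Let $\nu$ be $m$-strongly logconcave on $\mathbb R^d$ with mode $x_\nu$.

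1. $\mathrm{KL}(\nu'\|\nu)\le\frac1{2m}\mathbb E_{\nu'}|\nabla\log\frac{d\nu'}{d\nu}|^2$.
2. $W_2^2(\nu',\nu)\le\frac2m\mathrm{KL}(\nu'\|\nu)$.
3. Every 1-Lipschitz $\psi$ satisfies $\mathbb E_\nu e^{t(\psi-\mathbb E_\nu\psi)}\le e^{t^2/2m}$ and $\operatorname{Var}_\nu\psi\le1/m$.
4. $\mathbb E_\nu|X-x_\nu|^2\le d/m$. Hence, if $\nu\propto e^{-V}$ with $V$ differentiable, then $\mathbb E_\nu|X-x|\le|\nabla V(x)|/m+\sqrt{d/m}$ for all $x$.

**Fact 2** (Maurey–Pisier inequality [Pis86]). Let $G$ be a Lipschitz map between Euclidean spaces, let $\Phi$ be convex, and let $\xi,\xi'$ be independent standard Gaussians. Then
$$\mathbb E\,\Phi\big(G(\xi)-\mathbb EG(\xi)\big)\le\mathbb E\,\Phi\big(\tfrac\pi2DG(\xi)\xi'\big).$$

**Approximate chains.** Suppose the transitions of a Markov chain are replaced by approximate ones. By coupling, the total variation error of the output is at most the sum of the one-step errors, each averaged along the *exact* chain.

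## 3 Algorithm

We first apply the shared-minimizer reduction of [STL20]. Translate so that $x^*=0$, and move the linear function $\nabla f(0)\cdot x$ from $f$ to $g$. Both functions are now minimized at $0$. This only shifts the centers of oracle calls, and it preserves Definition 2. Set
$$\eta=\frac c{L+\ell\rho^{-2}},\qquad D_0=d\log\frac e{\mu\eta},\qquad K=\Big\lceil\frac4{\mu\eta}\log\frac{2D_0}{\epsilon^2}\Big\rceil.\tag{5}$$

> **Algorithm 1:** `Deconvolve-Sample`
>
> 1. Take $\tilde f$ from Proposition 1, with the parameters of Section 3.4.
> 2. Set $x_0\gets\mathcal O(\eta,0)$.
> 3. For $k=1,\dots,K$, draw $y_k$ with density proportional to $\exp(-\tilde f(y)-|y-x_{k-1}|^2/2\eta)$, and set $x_k\gets\mathcal O(\eta,y_k)$.
> 4. Return $x_K$.

The $y$-step has condition number at most 3 and makes no call to $\mathcal O$. There is no rejection filter.

### 3.1 Warm start

The initialization is essentially that of [STL20].

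**Lemma 1.** If $\eta\le1/L$, the density of $x_0$ is at most $(\mu\eta)^{-d/2}\pi$.

### 3.2 Deconvolution

This is our main technical result. It does not require convexity.

**Proposition 1.** Let $f$ be $(L,\rho)$-analytic with $\nabla f(0)=0$. Let $R\ge1$ and $\epsilon'\in(0,\frac12)$. Suppose that, for a small universal constant $c_0$,
$$\eta\le c_0\min\Big\{\frac1L,\ \frac{\rho^2}{\log(dR/\epsilon')}\Big\}.$$
Then there is a smooth $\tilde f:\mathbb R^d\to\mathbb R$ with $\|\nabla^2\tilde f\|_{\rm op}\le\frac1{2\eta}$ and $|\nabla\tilde f(0)|\le\sqrt{d/\eta}$, such that
$$\Big|f(x)+\log\mathbb E\,e^{-\tilde f(x+\sqrt\eta\,\xi)}\Big|\le\epsilon'\qquad\text{for all }|x|\le R\sqrt\eta .$$

### 3.3 Mixing

Let $J$ be a matrix with $\|J\|_{\rm op}\le1$, and let $F$ satisfy $\nabla^2F\succeq-\frac1{2\eta}I$. Define the probability densities
$$q_x(y)\propto\exp\big(-F(y)-|y-Jx|^2/2\eta\big).$$
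The *exact chain* is the Gibbs sampler for the joint density $\pi(x)q_x(y)$. It draws $Y_k\sim q_{X_{k-1}}$, and then $X_k\sim\pi(\cdot\mid Y_k)$, where $\pi(x\mid y)\propto\pi(x)q_x(y)$.

**Proposition 2.** Let $\nu_k$ be the law of $X_k$. If $d\nu_0/d\pi$ is bounded, then
$$\mathrm{KL}(\nu_k\|\pi)\le(1+\mu\eta/2)^{-k}\,\mathrm{KL}(\nu_0\|\pi).$$

Lemma 1, the choice of $K$ in (5), and Pinsker's inequality now give
$$\mathrm{KL}(\nu_k\|\pi)\le D_0\ \text{ for all }k,\qquad\|\nu_K-\pi\|_{\rm TV}\le\epsilon/2.\tag{6}$$

### 3.4 Putting it together: proof of Theorem 1

Let $m=\sqrt{D_0/\mu}$. Apply Proposition 1 with
$$\epsilon'=\frac\epsilon{8K},\qquad R=\frac{CKm}{\epsilon\sqrt\eta}.$$
Then $\log(dR/\epsilon')=O(\ell+\log(1/c))$. So the hypothesis on $\eta$ holds when the constant $c$ in (5) is small enough.

Consider the exact chain with $F=\tilde f$ and $J=I$. It differs from Algorithm 1 only in the $x$-step. If $P_y$ is the law of $\mathcal O(\eta,y)$, then
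$$\pi(x\mid y)\propto P_y(x)\,\frac{e^{-f(x)}}{\mathbb E\,e^{-\tilde f(x+\sqrt\eta\,\xi)}}.$$
Let $\Omega=\{|x|\le R\sqrt\eta\}$. After conditioning on $\Omega$, the two laws have density ratio within $e^{\pm2\epsilon'}$. Therefore
$$\|\pi(\cdot\mid y)-P_y\|_{\rm TV}\le2\epsilon'+\pi(\Omega^c\mid y)+P_y(\Omega^c).\tag{7}$$

We average (7) along the exact chain. By (6) and parts 2 and 4 of Fact 1, $\mathbb E|X_k|\le3m$. Part 4 and the bounds on $\tilde f$ give
$$\mathbb E_{q_x}|Y-x|\le2\eta|\nabla\tilde f(x)|+\sqrt{2\eta d}\le|x|+4\sqrt{\eta d},$$
so $\mathbb E|Y_k|\le10m$. The mode of $P_y$ is the proximal point of $y$. Its norm is at most $|y|$, because $0$ minimizes $g$. Hence $\mathbb E_{P_y}|X|\le|y|+\sqrt{\eta d}$.

By Markov's inequality, the last two terms of (7) have total expectation at most $14m/(R\sqrt\eta)\le\epsilon/4K$. Summing over the $K$ steps shows that $x_K$ is within $\epsilon/2$ of $\nu_K$. Together with (6), this proves the accuracy claim. The number of calls is $K+1=O(\ell/(\mu\eta))$. ∎

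## 4 Generalized linear models

This section proves Theorem 3. It does not use Proposition 1. Set
$$\tau=\frac c\ell\le\frac1{10},\qquad\eta=\frac\tau{2L},\qquad B=\big(\eta^{-1}I-Q-\tau^{-1}A^\top A\big)^{1/2},$$
and define $D_0$ and $K$ from $\eta$ as in (5).

> **Algorithm 2:** `GLM-Sample`
>
> Set $x\gets\mathcal O(\eta,\,x^*-\eta\nabla f(x^*))$. Repeat the following $K$ times, then return $x$.
>
> 1. For each $i$, let $t=a_i^\top x$. Propose $\zeta\in\mathbb C$ with independent $\mathcal N(0,\tau)$ real and imaginary parts. Reject if $|\zeta|>\frac12$, and otherwise accept with probability $e^{-1/2}\operatorname{Re}e^{\phi_i(t)-\phi_i(t+\zeta)}$. Repeat until acceptance, and set $s_i\gets t+\operatorname{Re}\zeta$.
> 2. Draw $\xi\sim\mathcal N(0,I_d)$ and set $x\gets\mathcal O\big(\eta,\ \eta(\tau^{-1}A^\top s+B^2x+B\xi)\big)$.

**Lemma 2.** Let $\phi$ be one of the losses, let $p=e^{-\phi}$, and let $\zeta$ be a proposal as above. For real $s$, define
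$$\tilde p(s)=\mathbb E\big[\operatorname{Re}p(s+i\operatorname{Im}\zeta)\,\mathbf 1_{|\operatorname{Im}\zeta|\le1/2}\big].$$

1. We have $\tilde p>0$ and $|(\log\tilde p)''|\le5$.
2. Uniformly in $t\in\mathbb R$, $\ \mathbb E\,\tilde p(t+\operatorname{Re}\zeta)=p(t)\big(1+O(e^{-1/(16\tau)})\big)$.
3. Step 1 uses at most 3 proposals in expectation. Its output is within $O(e^{-1/(16\tau)})$ in total variation of the density proportional to $\tilde p(s)e^{-(s-t)^2/2\tau}$.

*Proof.* On $|\operatorname{Im}z|\le\frac12$ we have $|\operatorname{Im}\phi|\le\frac12$, so $\operatorname{Re}p\ge\cos(\frac12)|p|\ge\frac78|p|$. Cauchy's estimate gives $|\phi''|\le2$ there, so $|p'|\le|p|$ and $|p''|\le3|p|$. Thus $|\tilde p'|\le\frac87\tilde p$ and $|\tilde p''|\le\frac{24}7\tilde p$, which proves part 1.

Now weight the law of $\zeta$ by the nonnegative function $\operatorname{Re}p(t+\zeta)\mathbf 1_{|\operatorname{Im}\zeta|\le1/2}$. The total mass is $\mathbb E\,\tilde p(t+\operatorname{Re}\zeta)$. After normalization, $t+\operatorname{Re}\zeta$ has the density in part 3.

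The law of $\zeta$ is rotation invariant. By the mean value property, the disc $|\zeta|\le\frac12$ therefore has mass exactly $p(t)(1-e^{-1/(8\tau)})$. By Cauchy–Schwarz, the remaining mass is at most
$$p(t)\,\mathbb E\big[e^{|\zeta|}\mathbf 1_{|\zeta|>1/2}\big]\le Cp(t)e^{-1/(16\tau)}.$$
This proves part 2. Step 1 samples exactly from the restriction to the disc, with acceptance rate $e^{-1/2}(1-e^{-1/(8\tau)})\ge\frac13$. This proves part 3. ∎

*Proof of Theorem 3.* Consider the exact chain with auxiliary variables $(s,u)$ and
$$q_x(s,u)\propto\prod_i\tilde p_i(s_i)\cdot\exp\Big(-\frac{|s-Ax|^2}{2\tau}-\frac{|u-Bx|^2}2\Big).$$
This has the form of Section 3.3, with $y=\sqrt\eta\,(s/\sqrt\tau,u)$ and $Jx=\sqrt\eta\,(Ax/\sqrt\tau,Bx)$. Indeed, $J^\top J=I-\eta Q\preceq I$, and $\nabla^2F\succeq-(5\tau/\eta)I\succeq-\frac1{2\eta}I$.

Cauchy's estimate gives $\phi_i''\le1$ on $\mathbb R$, so $f$ is $L$-smooth. The initial call is that of Lemma 1, written in the original coordinates. Hence (6) holds.

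Since $Q+\tau^{-1}A^\top A+B^2=\eta^{-1}I$,
$$\pi(x\mid s,u)\propto\exp\Big(-g(x)-\frac{|x|^2}{2\eta}+x\cdot(\tau^{-1}A^\top s+Bu)\Big)\prod_i\frac{p_i(a_i^\top x)}{\mathbb E\,\tilde p_i(a_i^\top x+\operatorname{Re}\zeta)}.$$
Without the last product, this is the oracle call in Step 2, where $u$ is $B$ times the previous iterate plus $\xi$. By Lemma 2, each iteration has total variation error $O(ne^{-1/(16\tau)})$. For small $c$ this is at most $\epsilon/4K$.

It remains to compute $B\xi$. Write $\sqrt\eta B=(I-M)^{1/2}$, where $0\preceq M\preceq\frac12I$. Truncating the binomial series at degree $j$ changes each eigenvalue by a relative $O(2^{-j})$. It therefore changes the law of $B\xi$ by $O(\sqrt d\,2^{-j})$ in total variation. Degree $O(\ell)$ makes this at most $\epsilon/4K$. Finally, $K=O(\kappa\ell^2)$. ∎

## A Deferred proofs from Section 3

*Proof of Lemma 1.* Take $f(0)=0$, so that $\frac\mu2|x|^2\le f(x)\le|x|^2/2\eta$. The density ratio is then at most
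$$\frac{\int e^{-g(x)-\mu|x|^2/2}\,dx}{\int e^{-g(x)-|x|^2/2\eta}\,dx}.$$
Substitute $x=x'/\sqrt{\mu\eta}$ in the numerator. Since $\mu\eta\le1$ and $0$ minimizes the convex function $g$, we have $g(x)\ge g(x')$. So the ratio is at most $(\mu\eta)^{-d/2}$. ∎

*Proof of Proposition 2.* Let $\pi_Y$ be the $y$-marginal of $\pi(x)q_x(y)$. Let $h$ be the density of $Y_k$ with respect to $\pi_Y$, which is bounded. The pair $(X_k,Y_k)$ has density $h(y)\pi(x)q_x(y)$. Hence $d\nu_k/d\pi$ equals $\bar h(x):=\mathbb E_{q_x}h$, and the law of $Y_k$ given $X_k=x$ is $q_x^h=hq_x/\bar h(x)$.

Data processing and the chain rule give
$$\mathrm{KL}(\nu_{k-1}\|\pi)\ge\mathrm{KL}(h\pi_Y\|\pi_Y)=\mathrm{KL}(\nu_k\|\pi)+\mathbb E_{x\sim\nu_k}\mathrm{KL}(q_x^h\|q_x).\tag{8}$$
Differentiating under the integral,
$$\nabla\log\bar h(x)=\eta^{-1}J^\top\big(\mathbb E_{q_x^h}Y-\mathbb E_{q_x}Y\big).$$
The density $q_x$ is $\frac1{2\eta}$-strongly logconcave. By part 2 of Fact 1, $|\nabla\log\bar h(x)|^2\le\frac4\eta\mathrm{KL}(q_x^h\|q_x)$. Part 1, applied to $\pi$, then gives
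$$\mathrm{KL}(\nu_k\|\pi)\le\frac2{\mu\eta}\,\mathbb E_{x\sim\nu_k}\mathrm{KL}(q_x^h\|q_x).$$
Substituting this into (8) proves the claim. ∎

## B The deconvolution theorem

We prove Proposition 1. Rescale so that $\eta=1$. Then $f$ is $(\delta,\rho)$-analytic for a small universal constant $\delta\le\frac14$, and $\rho^2\ge c_0^{-1}\log(dR/\epsilon')$. The constants $C$ below do not depend on $\delta$.

Fix a tolerance $\beta\in(0,\delta]$, to be chosen at the end, and assume
$$\rho^2\ge4096\log(1/\beta).\tag{9}$$
In particular $\rho\ge64$. Write $\langle z\rangle=\sqrt d+|z|$. The symbol $D$ denotes the *real* derivative on $\mathbb C^d=\mathbb R^{2d}$.

For a unit vector $e$, conditioning on $\xi\cdot e$ and applying Jensen's inequality gives $\mathbb E\|\xi\|_*\ge\sqrt{2/\pi}\,\|e\|_*$. Thus
$$\|y\|_*\le2|y|/\rho\qquad\text{for all }y\in\mathbb R^d.\tag{10}$$

### B.1 Complex characteristics

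Take the Euclidean projection onto $\{\|y\|_*\le\frac12\}$, and convolve it with a smooth even density supported in the unit ball. Call the result $P$. It is smooth, odd and 1-Lipschitz, and takes values in that set. By (10), it is the identity on $\{\|y\|_*\le\frac14\}$.

Define $\Pi(x+iy)=x+iP(y)$, and set $w_0=f\circ\Pi$ and $v_0=(\nabla f)\circ\Pi$ on all of $\mathbb C^d$. The tube is convex, so $v_0$ is $\delta$-Lipschitz. Also $v_0(0)=0$.

Let $h=1/N$ be sufficiently small in terms of $d$ and $\beta$, with at least $hd\le\beta^2$. For $0\le j<N$, define
$$\begin{aligned}
T_j(z,\xi)&=z+hv_j(z)+i\sqrt h\,\xi,\\
v_{j+1}(z)&=\mathbb E\,v_j(T_j(z,\xi)),\\
w_{j+1}(z)&=\mathbb E\,w_j(T_j(z,\xi))-\tfrac h2\,v_j(z)\cdot v_j(z).
\end{aligned}$$
By induction, $v_j$ and $w_j$ are $C^1$ and commute with complex conjugation. In particular, they are real on $\mathbb R^d$.

The *trajectory* from $(j,z)$ is given by $Z_j=z$ and $Z_l=T_l(Z_{l+1},\xi_l)$ for $l=j-1,\dots,0$, with independent standard Gaussians $\xi_l$. Thus $v_j(z)=\mathbb E\,v_0(Z_0)$.

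**Lemma 3.** Each $v_j$ is $2\delta$-Lipschitz and satisfies $|v_j(z)|\le4\delta\langle z\rangle$. Trajectories satisfy $\|Z_l\|_{L^2}\le4\langle z\rangle$. If $|\operatorname{Im}z|\le1$, then
$$\Pr\big[\|\operatorname{Im}Z_0\|_*\ge\tfrac14\big]\le\beta^2.$$

*Proof.* The Lipschitz constants obey $L_{j+1}\le L_j(1+hL_j)$. By induction, $L_j\le\delta(1+2\delta h)^j\le2\delta$.

Let $m_0=\max_j|v_j(0)|$ and $M=\max_l\|Z_l\|_{L^2}$. Summing the increments of the trajectory gives $M\le|z|+m_0+2\delta M+\sqrt d$. So $M\le2(\langle z\rangle+m_0)$. Taking $z=0$ in $v_j(z)=\mathbb E\,v_0(Z_0)$ gives $m_0\le2\delta(\sqrt d+m_0)$, and hence $m_0\le4\delta\sqrt d$. Both growth bounds follow.

Since $(1+2\delta h)^N\le2$, the endpoint $Z_0$ is 2-Lipschitz in $z$. It is also 2-Lipschitz in the noise vector $(\xi_l)_l$, because $\sqrt h\sum_l|b_l|\le(\sum_l|b_l|^2)^{1/2}$ for any $N$ or fewer vectors $b_l$.

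Let $G$ be the imaginary part of the endpoint of the trajectory from $(j,\operatorname{Re}z)$. Negating all the noise conjugates this trajectory, so $\mathbb EG=0$. Given the noise, $DG\,\xi'$ is a centered Gaussian with covariance at most $4I$. Its expected seminorm is therefore at most $2/\rho$. Fact 2 yields $\mathbb E\|G\|_*\le4/\rho$.

By (10), $\|G\|_*$ is a $(4/\rho)$-Lipschitz function of the noise, and $\|\operatorname{Im}Z_0\|_*\le\|G\|_*+4/\rho$. Since $8/\rho\le\frac18$, Gaussian concentration bounds the probability in the lemma by $e^{-\rho^2/2048}$. This is at most $\beta^2$ by (9). ∎

We measure how far $w_j$ is from being holomorphic with gradient $v_j$ by the real-linear functional
$$\mathcal E_j(z)[a]=Dw_j(z)[a]-v_j(z)\cdot a,\qquad a\in\mathbb C^d.$$

**Lemma 4.** For all $z$, we have $\|\mathcal E_j(z)\|\le C\langle z\rangle$. If $|\operatorname{Im}z|\le1$, then $\|\mathcal E_j(z)\|\le C\beta\langle z\rangle$.

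*Proof.* Put $a'=a+h\,Dv_j(z)[a]$. Differentiating the definition of $w_{j+1}$ gives
$$Dw_{j+1}(z)[a]=\mathbb E\,\mathcal E_j(T_j)[a']+v_{j+1}(z)\cdot a'-h\,v_j(z)\cdot Dv_j(z)[a].$$
Therefore
$$\mathcal E_{j+1}(z)[a]=\mathbb E\,\mathcal E_j(T_j)[a']+h\,\big(v_{j+1}(z)-v_j(z)\big)\cdot Dv_j(z)[a].$$
By Lemma 3,
$$|v_{j+1}(z)-v_j(z)|\le2\delta\big(h|v_j(z)|+\sqrt{hd}\big)\le\sqrt h\,\langle z\rangle.\tag{11}$$
So $\|\mathcal E_{j+1}(z)\|\le(1+h)\,\mathbb E\|\mathcal E_j(T_j)\|+h^{3/2}\langle z\rangle$. Iterating along the trajectory,
$$\|\mathcal E_j(z)\|\le C\,\mathbb E\|\mathcal E_0(Z_0)\|+C\sqrt h\,\langle z\rangle .$$
Now $\mathcal E_0(z)[a]=v_0(z)\cdot(D\Pi(z)[a]-a)$. This has norm at most $2\delta|z|$, and it vanishes when $\|\operatorname{Im}z\|_*<\frac14$. Cauchy–Schwarz and Lemma 3 give both bounds. ∎

### B.2 An approximate solution on real space

**Lemma 5.** There is a real function $U_s(x)$ on $[0,1]\times\mathbb R^d$, smooth in $x$ and piecewise linear in $s$, such that $U_0=f$ and
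$$|\nabla U_s|\le C\delta\langle x\rangle,\qquad\|\nabla^2U_s\|_{\rm op}\le2\delta+Cd\sqrt\beta\,\langle x\rangle.$$
For all but finitely many $s$,
$$\big|\partial_sU_s+\tfrac12\Delta U_s-\tfrac12|\nabla U_s|^2\big|\le Cd^2\sqrt\beta\,\langle x\rangle^2.$$

*Proof.* Let $\chi$ be a smooth radial density on $\mathbb C^d$, supported in the ball of radius $\sqrt\beta\le\frac12$, with $\int|D\chi|\le4d/\sqrt\beta$. One obtains it by mollifying the uniform density on the ball of half that radius.

Put $W_j=w_j*\chi$, which is real on $\mathbb R^d$. Write $\nabla$ and $\Delta$ for derivatives in the real coordinates $x$, and $\Delta_y$ for the Laplacian in the imaginary coordinates. Within distance 1 of $\mathbb R^d$, the function $w_0=f$ is holomorphic and hence harmonic. So $W_0=f$ on $\mathbb R^d$.

*Derivative bounds.* By Lemma 4, $\nabla w_j=v_j+O(\beta\langle z\rangle)$ within distance 1 of $\mathbb R^d$. So for real $x$,
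$$\nabla W_j=v_j*\chi+O(\beta\langle x\rangle),\qquad\|\nabla^2W_j\|_{\rm op}\le2\delta+Cd\sqrt\beta\,\langle x\rangle.\tag{12}$$
For the Hessian bound, the extra derivative of the error term is placed on $\chi$.

Next, $(\partial_{y_k}-i\partial_{x_k})w_j=\mathcal E_j[ie_k]-i\,\mathcal E_j[e_k]$. Convolve this identity with $(\partial_{y_k}+i\partial_{x_k})\chi$ and sum over $k$. This gives
$$|\Delta_yW_j(x)+\Delta W_j(x)|\le Cd^2\sqrt\beta\,\langle x\rangle.\tag{13}$$

*One time step.* Let $|\operatorname{Im}z|\le\frac12$, and put $v=v_j(z)$ and $z_t=z+thv+i\sqrt h\,\xi$. Then
$$w_j(z_1)-w_j(z_0)=h\int_0^1\big(v_j(z_t)\cdot v+\mathcal E_j(z_t)[v]\big)\,dt.$$
As in (11), $\mathbb E|v_j(z_t)-v|\le\sqrt h\,\langle z\rangle$.

Since $v_j$ is real on $\mathbb R^d$, we have $|\operatorname{Im}v|\le\frac14$. So $|\operatorname{Im}z_t|\le1$ unless $\sqrt h|\xi|>\frac14$, an event of probability at most $16hd\le16\beta^2$. The two bounds of Lemma 4 and Cauchy–Schwarz give $\mathbb E\|\mathcal E_j(z_t)\|\le C\beta\langle z\rangle$. Consequently,
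$$w_{j+1}(z)=\mathbb E\,w_j(z+i\sqrt h\,\xi)+\tfrac h2\,v_j(z)\cdot v_j(z)+O(h\beta\langle z\rangle^2).\tag{14}$$

Convolve (14) with $\chi$ and evaluate at a real point $x$. Lemmas 3 and 4 give $\|Dw_j\|\le C\langle z\rangle$. So the third derivatives of $W_j$ are at most $C_{d,\beta}\langle z\rangle$, where $C_{d,\beta}$ does not depend on $h$ or $j$. By Taylor's theorem,
$$\mathbb E\,W_j(x+i\sqrt h\,\xi)=W_j(x)+\tfrac h2\Delta_yW_j(x)+O\big(C_{d,\beta}h^{3/2}\langle x\rangle\big).$$
By (12) and the Lipschitz bound on $v_j$, we also have $(v_j\cdot v_j)*\chi=|\nabla W_j|^2+O(\sqrt\beta\langle x\rangle^2)$. Using (13) and taking $h$ small,
$$\frac{W_{j+1}-W_j}h=-\tfrac12\Delta W_j+\tfrac12|\nabla W_j|^2+O\big(d^2\sqrt\beta\,\langle x\rangle^2\big).\tag{15}$$

*Interpolation.* Set $U_{jh}=W_j$ on $\mathbb R^d$ and interpolate linearly in $s$. The derivative bounds follow from (12) and Lemma 3.

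By (11) and (12), $|\nabla W_{j+1}-\nabla W_j|\le C\beta\langle x\rangle$. The definition of $w_{j+1}$ gives $|w_{j+1}-w_j|\le C\sqrt h\,\langle z\rangle^2$, so $|\Delta W_{j+1}-\Delta W_j|\le C_{d,\beta}\sqrt h\,\langle x\rangle^2$. For small $h$, we may therefore replace $W_j$ on the right of (15) by $U_s$, for any $s\in(jh,(j+1)h)$. ∎

### B.3 Proof of Proposition 1

Choose
$$R_1=\frac{C_1(\sqrt d+R)^3}{\epsilon'},\qquad\sqrt\beta=\frac\delta{d^2R_1},$$
where $C_1$ is a large constant. Once $\delta$ and $C_1$ are fixed, $\log(1/\beta)=O(\log(dR/\epsilon'))$. So (9) holds when $c_0\le\delta$ is small enough.

Let $\psi:\mathbb R^d\to[0,1]$ be a smooth radial cutoff, equal to 1 for $|x|\le R_1$ and to 0 for $|x|\ge2R_1$. Take it with $|\nabla\psi|\le C/R_1$ and $\|\nabla^2\psi\|_{\rm op}\le C/R_1^2$. Define
$$\tilde f=U_1(0)+\psi\cdot\big(U_1-U_1(0)\big).$$
On $|x|\le2R_1$, Lemma 5 gives
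$$|U_1-U_1(0)|\le C\delta R_1^2,\qquad|\nabla U_1|\le C\delta R_1,\qquad\|\nabla^2U_1\|_{\rm op}\le C\delta.$$
Fix $\delta$ small enough. Then $\|\nabla^2\tilde f\|_{\rm op}\le C\delta\le\frac12$ everywhere, and $|\nabla\tilde f(0)|\le\sqrt d$. Moreover,
$$|\tilde f-U_1|\le C\langle x\rangle^2\,\mathbf 1_{|x|\ge R_1}\le C\langle x\rangle^3/R_1.\tag{16}$$

Let $H_s(x)=-\log\mathbb E\,e^{-\tilde f(x+\sqrt{1-s}\,\xi)}$. This smooth function solves the differential equation in (4) exactly, with $H_1=\tilde f$. Its gradient is the mean of $\nabla\tilde f$ under the density proportional to $\exp\big(-\tilde f(y)-\frac{|y-x|^2}{2(1-s)}\big)$. Part 4 of Fact 1 therefore gives $|\nabla H_s|\le C\langle x\rangle$.

Put $\Gamma=H-U$ and $b=\frac12(\nabla H+\nabla U)$. Subtracting the equations for $H$ and $U$,
$$\big|\partial_s\Gamma+\tfrac12\Delta\Gamma-b\cdot\nabla\Gamma\big|\le C\langle x\rangle^2/R_1.$$
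Let $Y$ solve $dY_s=-b_s(Y_s)\,ds+dB_s$ with $Y_0=x$, where $B$ is a Brownian motion in $\mathbb R^d$. The drift is locally Lipschitz and bounded by $C\langle\cdot\rangle$. Grönwall's inequality gives $\mathbb E\langle Y_s\rangle^3\le C\langle x\rangle^3$ for $s\le1$.

Apply Itô's formula to $\Gamma_s(Y_s)$. The stochastic integral is a martingale, since $\nabla\Gamma$ has linear growth. Using (16),
$$|H_0(x)-f(x)|=|\Gamma_0(x)|\le\mathbb E|\Gamma_1(Y_1)|+\frac C{R_1}\sup_{s\le1}\mathbb E\langle Y_s\rangle^2\le\frac{C\langle x\rangle^3}{R_1}.$$
For $|x|\le R$ this is at most $\epsilon'$ when $C_1$ is large. Undoing the rescaling completes the proof. ∎

## C The lower bound

We prove Theorem 2 by the two-point method. The two choices of $g$ will differ only in a region that calls with large variance rarely reach.

**The instance.** Rescale so that $L=2$, and hence $\mu\le\frac12$. Write $x=(u,z)\in\mathbb R\times\mathbb R^n$ with $n=d-1$. Set
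$$\sigma=\rho\sqrt{2\log2d}\le\tfrac1{10},\qquad w=\sigma^3\sqrt n/36.$$
The assumption on $d$ ensures that $w^2\ge1/(\mu\sigma^2)$. Define
$$f=\frac\mu2u^2+\frac12|z|^2-\frac{\sigma^2}4\sum_i\cos\frac{z_i}\sigma,\qquad S(z)=\frac\sigma{\sqrt n}\sum_i\cos\frac{z_i}\sigma .$$
The function $f$ is $\mu$-strongly convex. It is $(2,\rho)$-analytic for the seminorm $\|z\|_\infty/\sigma$. Also $|\nabla S|\le1$ and $\|\nabla^2S\|_{\rm op}\le1$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals 0 on $(-\infty,1]$ and 1 on $[2,\infty)$. Let
$$g_0=\frac\mu2u^2+\frac12|z|^2,\qquad g_1=g_0+p,\qquad p=\theta\big(1-\cos(\sqrt\mu\,u)\big)\,\chi\big(S(z)/w\big).$$
In the coordinates $(\sqrt\mu\,u,z)$, the Hessian of $g_0$ is $I$ and that of $p$ is $O(\theta)$. So $g_1$ is convex for a small universal $\theta>0$. Both $f+g_0$ and $f+g_1$ are minimized at $0$. In the original coordinates, $|\nabla p|\le C(\sqrt\mu+1/w)\le C\sqrt\mu$.

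**The targets are far apart.** Let $\pi_0,\pi_1$ be the two targets. Under $\pi_0$ the coordinates are independent. Each $z_i$ has the law $\mathcal N(0,\frac12)$ tilted by $e^{b\gamma}$, where $\gamma=\cos(z_i/\sigma)$ and $b=\sigma^2/4$.

Under the untilted Gaussian, all moments of $\gamma$ are nonnegative, because powers of the cosine have nonnegative Fourier coefficients. Also $\mathbb E\gamma^2\ge\frac12$. Expanding the exponential gives $\mathbb E_{\pi_0}\gamma\ge b/(2e^b)\ge\sigma^2/12$. Hence $\mathbb E_{\pi_0}S\ge3w$. Since $\operatorname{Var}_{\pi_0}S\le1$, we get $\pi_0(S\ge2w)\ge\frac12$.

Independently of $z$, we have $\sqrt\mu\,u\sim\mathcal N(0,\frac12)$. So the events $\{p\le\theta/2\}$ and $\{p\ge\theta\}$ both have $\pi_0$-probability bounded below by a universal constant. The ratio $d\pi_1/d\pi_0\propto e^{-p}$ is bounded away from 1 on at least one of them. Thus $\|\pi_0-\pi_1\|_{\rm TV}\ge c_1$ for a universal $c_1>0$.

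**Each call reveals little.** Let $P_0,P_1$ be the laws of $\mathcal O(\lambda,v)$ for $g_0,g_1$, so that $dP_1/dP_0\propto e^{-p}$. Put $\lambda_0=4\sigma^2\log(72/\sigma^2)\le1$.

If $\lambda\le\lambda_0$, part 1 of Fact 1 gives
$$\mathrm{KL}(P_1\|P_0)\le\tfrac\lambda2\sup|\nabla p|^2\le C\mu\lambda_0.$$

If $\lambda>\lambda_0$, then under $P_0$ the $z_i$ are independent Gaussians of variance $\lambda/(1+\lambda)\in[\lambda_0/2,1]$. Whatever their means,
$$|\mathbb E\cos(z_i/\sigma)|\le e^{-\lambda_0/(4\sigma^2)}=\sigma^2/72.$$
So $\mathbb E_{P_0}S\le w/2$, and Chebyshev's inequality gives $P_0(p\ne0)\le4/w^2$. Since $p\ge0$,
$$\mathrm{KL}(P_1\|P_0)\le-\log\mathbb E_{P_0}e^{-p}\le-\log(1-4/w^2)\le C\mu\lambda_0 .$$

By the chain rule, the two transcripts of $N$ adaptive calls have divergence at most $CN\mu\lambda_0$. An algorithm with error at most $c_1/4$ on both instances has output laws at distance at least $c_1/2$. Pinsker's inequality forces $N\ge c/(\mu\lambda_0)$. Finally, $\lambda_0=O(\rho^2\log^2d)$, because $d\ge\sigma^{-8}$. ∎

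## D Tolerance to non-analytic perturbations

**Proposition 3.** Let $f=f_0+r$ be $\mu$-strongly convex and $L$-smooth, where $f_0$ is $(L,\rho)$-analytic and $r$ is $M$-Lipschitz. Put $\bar\kappa=(L+\rho^{-2}+M^2)/\mu$ and $\ell=\log(\bar\kappa d/\epsilon)$. Given $f_0$, $r$ and $x^*$, one can sample within total variation $\epsilon$ of $\pi$ using $O(\bar\kappa\ell^3)$ oracle calls.

*Proof.* After the shared-minimizer reduction, move a linear term between $f_0$ and $r$ so that $\nabla f_0(0)=0$. Now $r$ is $2M$-Lipschitz. Take $\eta=c/(L+\ell\rho^{-2}+\ell M^2)$, and apply Proposition 1 to $f_0$. The argument of Section 3.4 then compares $\pi(\cdot\mid y)$ with $P_y^r\propto e^{-r}P_y$.

Let $\bar r=\mathbb E_{P_y}r$. Part 3 of Fact 1 gives $\mathbb E_{P_y}e^{-2(r-\bar r)}\le C$. By Jensen and Cauchy–Schwarz,
$$P_y^r(E)\le C\sqrt{P_y(E)}\qquad\text{for every event }E.\tag{17}$$
So the averaged error in (7), with $P_y^r$ in place of $P_y$, is at most $\epsilon/4K$ after halving $\epsilon'$ and enlarging $R$ polynomially.

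It remains to sample from $P_y^r$. Draw $x'\sim P_y$ once. Then make up to $O(\ell)$ proposals $x\sim P_y$, accepting each with probability $\min\{1,e^{r(x')-r(x)-1}\}$. Return the first accepted proposal, or $x'$ if there is none.

Let $G=\{|r-\bar r|\le\frac12\}$. By part 3 of Fact 1 and (17), $G^c$ has probability $O(e^{-\Omega(\ell/c)})$ under both $P_y$ and $P_y^r$. When $x,x'\in G$, the acceptance probability is proportional to $e^{-r(x)}$ and is at least $e^{-2}$. For small $c$, the output is therefore within $\epsilon/4K$ of $P_y^r$. The total number of calls is $O(K\ell)=O(\bar\kappa\ell^3)$. ∎

**Corollary 1.** Fix $k\ge2$ and $n\ge1$. Let $f(x)=\frac12x^\top Qx+\sum_{i=1}^n\phi_i(a_i^\top x)$, with $Q\succeq\mu I$ and convex losses satisfying $|\phi_i''|\le1$ and $|\phi_i^{(k)}|\le1$ on $\mathbb R$. Put $L=\|Q\|_{\rm op}+\|A\|_{\rm op}^2$. For every convex $g$, given $x^*$, $\tilde O_k(\kappa n^{1/k})$ oracle calls suffice.

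*Proof.* Let $\Theta$ be a Gaussian density times a polynomial, chosen to have integral 1 and vanishing moments of orders $1,\dots,k-1$. Convolve each $\phi_i$ with $\sigma^{-1}\Theta(\cdot/\sigma)$, and let $f_0$ be the resulting potential.

The new losses are entire, with second derivative $O_k(1)$ on $|\operatorname{Im}z|<\sigma$. By Taylor's theorem, their first derivatives differ from $\phi_i'$ by $O_k(\sigma^{k-1})$ on $\mathbb R$. So Proposition 3 applies with smoothness $O_k(L)$ and
$$\rho^{-2}=2L\sigma^{-2}\log2n,\qquad M^2=O_k(Ln\sigma^{2k-2}).$$
Take $\sigma=n^{-1/(2k)}$. ∎

When $n=O(d)$, this matches the dimension exponent of [LC26] at $k=2$ and improves it for every $k\ge3$.
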